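\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Adversarial nonparametric regression:\\ An elementary proof of the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function learned from clean data may later be evaluated at inputs that an adversary has moved. Peng and Yang (2025) determined the minimax rate for this problem over H\"older classes, for every adversarial $L_q$-risk with $1\le q\le\infty$.

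We give a short proof of their theorem that assumes no minimax result, not even the rates without an adversary. The lower bound comes from a triangle inequality applied to a sine wave, and from guessing independent signs. The upper bound is attained by the H\"older function whose cell averages best match those of the data. No Gram matrices, packing sets or information inequalities are needed, and one argument covers all attack magnitudes. As a by-product, adaptation to unknown smoothness and attack magnitude costs no logarithmic factor when bounds on the H\"older radius and the noise level are known.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Small, deliberately chosen changes to an input can ruin the output of an accurate predictor \citep{Szegedy}. How much of this damage is unavoidable? \citet{PY25} answered the question for regression on $[0,1]^d$. If the regression function has smoothness $\beta$ and future inputs can be moved by a distance $r$, the best possible $L_q$ error from $n$ observations has order $r^{1\wedge\beta}+n^{-\beta/(2\beta+d)}$, with $n/\log n$ in place of $n$ when $q=\infty$.

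Their proof handles the attack and the sampling error together. The upper bound controls, uniformly over each perturbation set, a regularized piecewise local polynomial estimator whose bandwidth depends on $r$. This requires concentration of random Gram matrices and a second analysis for the event that they degenerate. The lower bound constructs functions with flat extrema, shows that their local oscillation is stable under $L_q$ perturbations, and applies Fano's method around them. It distinguishes three ranges of $r$, and quotes earlier results for small $r$ and for $q=\infty$.

The two sources of error have been separated in special cases. \citet{PY24} reduce the problem to the standard minimax risk plus the best adversarial loss for a known regression function, when $q=\infty$ and the perturbations are additive. \citet[Section~3.3]{Peng26} does so for $q=2$ and $\ell_2$- or $\ell_\infty$-balls, by smoothing an estimator at scale $r$. Both reductions take the standard rate as an input. We know of no earlier proof of the full theorem other than the original one.

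\subsection{Contributions}

We separate the two errors for all $q$ and all attacks in the theorem, and bound each from first principles. There are four steps.
\begin{enumerate}
\item If $x$ can be moved to $x'$, the single number $\hat f(x')$ must approximate both $f(x)$ and $f(x')$. For a sine wave this forces an error of order $r^{1\wedge\beta}$, whatever the data (Lemma~\ref{lem:attack}).
\item One computation with independent random signs gives the classical lower bounds for finite and infinite $q$ together (Lemma~\ref{lem:signs}).
\item If the estimator itself belongs to the H\"older class, an attack changes its output by $O(r^{1\wedge\beta})$. Only its ordinary $L_q$ error remains to be bounded.
\item A polynomial stays above half its maximum on a whole cell of a sufficiently fine grid. Hence cell averages control a smooth function wherever the design points fall within the cells (Lemma~\ref{lem:cells}). The random design then enters only through binomial counts.
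\end{enumerate}
The last two steps also give an adaptive estimator without logarithmic loss. For classes with a common known radius, this answers the question in Remark~5 of \citet{PY25}.

\subsection{Other related work}

The ingredients have precedents along two lines.

In adversarial learning, the observation in step~1 underlies the sup-norm formula in Theorem~1 of \citet{PY24}; we integrate it along a translation. Bounding the effect of an attack by a Lipschitz constant is standard \citep[see, e.g.,][]{RS}. Closest to step~3 is the work of \citet{HPY}, who project a kernel ridge estimator onto a Sobolev ball to obtain the adversarial $L_2$ rate for that class.

Without an adversary, the rates go back to \citet{Stone}. Step~2 is a version of the hypercube method of \citet{Assouad}, in the Bayesian form of \citet[Chapter~3]{GKKW}; see \citet{Korostelev} for the sup-norm. Fitting a smooth function through local averages of its residuals, and choosing the smoothest function that fits, are ideas of Nemirovski \citep[see][]{Nemirovski,GLM}. The polynomial argument in step~4 is the norming set argument of scattered data approximation \citep{JSW,NWW}. Our contribution is to combine these ideas into a short and complete proof.

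\subsection{Organization}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:rate} states the results and defines the estimators. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:discuss} is a brief discussion. Appendix~\ref{app:upper} proves the upper bound, which completes the main theorem. Appendix~\ref{app:adapt} treats adaptation and is not needed for the main theorem.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Let $\Omega=[0,1]^d$ and $\Omega_0=[1/3,2/3]^d$. We write $\|x\|$ for the Euclidean norm, $\|g\|_q$ for the Lebesgue $L_q$-norm on $\Omega$, and $\|g\|_\infty=\sup_\Omega|g|$. The \emph{$m$-grid} is the partition of $\Omega$ into $m^d$ cubes of side $1/m$, called \emph{cells}. Common faces are assigned by any fixed rule.

For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$, and put $\alpha=1\wedge\beta$. To treat all $q$ at once, set, for $n\ge3$,
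\[
(\bar q,\lambda_n)=\begin{cases}(q,1)&1\le q<\infty,\\ (1,\log n)&q=\infty,\end{cases}
\qquad h_n=(\lambda_n/n)^{1/(2\beta+d)},\qquad \epsilon_n=h_n^\beta .
\]
The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold up to positive constants, for $n\ge n_0$. These constants and $n_0$ may depend on $d$, $q$ and the fixed parameters of the classes below. They never depend on the particular distribution or attack, or on the attack's magnitude and direction.

\subsection{Model and data}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\Omega\times\R$, where $Y=f(X)+\xi$ and $\E(\xi\mid X)=0$. The points $X_1,\dots,X_n$ form the \emph{design}. An estimator $\hat f(x)$ is a measurable function of $x$ and the sample.

\subsection{Adversarial \texorpdfstring{$L_q$}{Lq}-risks}

An \emph{attack} assigns to each $x\in\Omega$ a set $A(x)$ with $x\in A(x)\subseteq\Omega$. Its \emph{magnitude} is $r=\sup\{\|x'-x\|:x\in\Omega,\ x'\in A(x)\}$, so that always $r\le\sqrt d$. The adversarial error at $x$ and the adversarial risk are
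\[
\Delta(x)=\sup_{x'\in A(x)}|\hat f(x')-f(x)|,\qquad
R_{A,q}(\hat f,f)=\begin{cases}\E\,\Delta(X)^q&1\le q<\infty,\\ \E\|\Delta\|_\infty&q=\infty,\end{cases}
\]
where $X$ is independent of the sample. If a supremum is not measurable, integrals are read as outer integrals.

\subsection{Basic definitions}

The following classes are those of \citet{PY25}, with $L$ written for their $C_\beta$.

\begin{definition}[H\"older class]
For $\beta,L>0$ and $\ell=\lfloor\beta\rfloor$, the class $\cF(\beta)$ consists of the $\ell$ times continuously differentiable functions $g:\Omega\to\R$ with
\[
\max_{|s|\le\ell}\|D^sg\|_\infty+\max_{|s|=\ell}\sup_{x\ne z}\frac{|D^sg(x)-D^sg(z)|}{\|x-z\|^{\beta-\ell}}\le L .
\]
\end{definition}

We use three immediate consequences.
\begin{description}
\item[(H1)] Every $g\in\cF(\beta)$ satisfies $|g|\le L$ and $|g(x)-g(z)|\le\sqrt d\,L\|x-z\|^\alpha$. For $\beta>1$ this is the mean value theorem.
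\item[(H2)] On a cube of side $h$ in $\Omega$, every $g\in\cF(\beta)$ is within $\sqrt d\,e^dLh^\beta$ of a polynomial of degree at most $\ell$. Indeed, the Taylor remainder is at most $L(dh)^\ell(\sqrt d\,h)^{\beta-\ell}/\ell!$.
\item[(H3)] Let $g$ be smooth on $\R^d$, with partial derivatives of orders $0,\dots,\ell+1$ bounded by $B$. Then $ah^\beta g(\cdot/h)\in\cF(\beta)$ whenever $0<h\le1$ and $0<a\le L/(3\sqrt d\,B)$. Indeed, its derivatives up to order $\ell$ are bounded by $aB$, and those of order $\ell$ have increments at most $aBh^{\beta-\ell}\min(2,\sqrt d\,\|x-z\|/h)\le2\sqrt d\,aB\|x-z\|^{\beta-\ell}$.
\end{description}

\begin{definition}[Distribution class]
Fix $\sigma>0$ and $0<\mu_{\min}<1<\mu_{\max}<\infty$. A random variable $\zeta$ is $\sigma$-sub-Gaussian if $\E e^{t\zeta}\le e^{\sigma^2t^2/2}$ for all real $t$. The class $\cP(\beta)$ contains the laws of $(X,Y)$ for which $f\in\cF(\beta)$, $X$ has a density $\mu$ with $\mu_{\min}<\mu<\mu_{\max}$ on $\Omega$, and $\xi$ is $\sigma$-sub-Gaussian given $X$.
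\end{definition}

The condition $\mu_{\min}<1<\mu_{\max}$ only says that the class is nonempty. On this class $R_{A,q}(\hat f,f)\asymp\E\|\Delta\|_q^{\bar q}$. We need two textbook probability bounds \citep[see, e.g.,][Chapter~2]{BLM}.
\begin{description}
\item[(P1)] A binomial variable $N$ satisfies $\Prob(N\le\E N/2)\le e^{-\E N/8}$.
\item[(P2)] A $\sigma$-sub-Gaussian variable satisfies $\Prob(|\zeta|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for $t\ge0$. Hence $\E|\zeta|^q\le\kappa(q,\sigma)<\infty$ for finite $q$. Any $J$ such variables satisfy $\E\max_j|\zeta_j|\le\sigma\sqrt{2\log(2J)}$.
\end{description}

\begin{definition}[Shift-in-at-least-one-direction attack, SODA]
Fix $\underline c,\bar c\in[0,1]$, not both zero. An attack of magnitude $r$ belongs to $\mathcal T(r)$ if there is a unit vector $v$ such that, whenever $x$ and $x+tv$ lie in $\Omega$,
\[
x+tv\in A(x)\quad\Longleftrightarrow\quad-\underline c\,r\le t\le\bar c\,r .
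\]
\end{definition}

\section{Minimax rate of convergence}\label{sec:rate}

Our aim is to prove Theorem~1 of \citet{PY25}.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $\beta>0$. Uniformly over $r\ge0$ and $A\in\mathcal T(r)$,
\[
\inf_{\hat f}\sup_{\cP(\beta)}R_{A,q}(\hat f,f)\asymp
\begin{cases}
r^{q(1\wedge\beta)}+n^{-\frac{q\beta}{2\beta+d}}&1\le q<\infty,\\[2pt]
r^{1\wedge\beta}+(n/\log n)^{-\frac{\beta}{2\beta+d}}&q=\infty .
\end{cases}
\]
\end{theorem}

In our notation the right side is $r^{\alpha\bar q}+\epsilon_n^{\bar q}$. The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\begin{remark}
The conditions $\sigma>0$ and $\underline c\vee\bar c>0$ are implicit in \citet{PY25}: their proof uses both, and the statement fails without them. If $\sigma=0$, the data are noiseless and the term $\epsilon_n$ can be improved. If $\underline c=\bar c=0$ and $d\ge2$, take $v=e_1$, $A(0)=\{0,e_2\}$ and $A(x)=\{x\}$ elsewhere. This attack has magnitude $1$ but does not affect the risk for finite $q$. For $q=\infty$, our proof needs no SODA condition at all.
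\end{remark}

\subsection{Minimax-optimal estimators via cell averages}\label{sec:estimator}

If $\hat f\in\cF(\beta)$ and the attack has magnitude at most $r$, then (H1), applied to $\hat f$, gives
\begin{equation}\label{eq:proper}
\Delta(x)\le|\hat f(x)-f(x)|+\sqrt d\,Lr^\alpha\qquad\text{for all }x\in\Omega .
\end{equation}
We therefore look for an estimator inside $\cF(\beta)$ and ignore the attack.

For $y\in\R^n$, let $H_my$ be the step function whose value on a cell $S$ of the $m$-grid is the average of the $y_i$ with $X_i\in S$, or $0$ if there are none. The map $H_m$ is linear. In its argument, $Y$, $\xi$ and a function $g$ stand for the vectors $(Y_i)$, $(\xi_i)$ and $(g(X_i))$.

Take $m=K\lceil1/h_n\rceil$, where $K$ is the integer that Lemma~\ref{lem:cells} provides for degree $\lfloor\beta\rfloor$. Let $\hat f_{\mathrm C}\in\cF(\beta)$ satisfy
\begin{equation}\label{eq:est}
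\|H_m(Y-\hat f_{\mathrm C})\|_q\le\inf_{g\in\cF(\beta)}\|H_m(Y-g)\|_q+\epsilon_n .
\end{equation}
For a measurable choice, fix a sequence that is dense in $\cF(\beta)$ for the sup-norm and take its first term satisfying \eqref{eq:est}. This is possible because $C(\Omega)$ is separable and the criterion is continuous in $g$.

\begin{theorem}[Minimax upper bound]\label{thm:upper}
For every attack $A$ of magnitude at most $r$,
\[
\sup_{\cP(\beta)}R_{A,q}(\hat f_{\mathrm C},f)\lesssim r^{\alpha\bar q}+\epsilon_n^{\bar q}.
\]
\end{theorem}

The estimator depends on neither $A$ nor $r$. The proof is in Appendix~\ref{app:upper}.

\subsection{Data-driven adaptive estimator}\label{sec:adapt}

Suppose that $L$ and $\sigma$ are known, while $\beta$ is known only to lie in $(0,\beta_{\max}]$. We choose a nearly smoothest function whose residuals look like noise on many grids. Let $Z_my$ equal $\sqrt{N_S}\,H_my$ on each cell $S$, where $N_S$ is the number of design points in $S$. Call a continuous function $g$ \emph{acceptable} if
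\begin{equation}\label{eq:accept}
\|Z_m(Y-g)\|_q<\tau\sqrt{\lambda_n}\quad\text{for all integers $m$ with }n^{1/(2\beta_{\max}+d+1)}\le m\le n .
\end{equation}
Here $\tau=(\kappa(q,\sigma)+1)^{1/q}$ for finite $q$, and $\tau=\sigma\sqrt{2d+4}$ for $q=\infty$.

\begin{description}
\item[Step 1:] For each multiple $b$ of $1/\log n$ in $(0,\beta_{\max}]$, put $\mathcal G_b=\bigcup_{b\le b'\le\beta_{\max}}\cF(b')$. Find the largest $b$ for which $\mathcal G_b$ contains an acceptable function.
\item[Step 2:] Let $\hat f_{\mathrm{AD}}$ be the first acceptable term of a fixed dense sequence in that $\mathcal G_b$. If there is no such $b$, put $\hat f_{\mathrm{AD}}=0$.
\end{description}
Acceptability is an open condition in the sup-norm, so this defines a measurable estimator.

\begin{theorem}[Adaptive upper bound]\label{thm:adapt}
For every $\beta\in(0,\beta_{\max}]$ and every attack $A$ of magnitude at most $r$,
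\[
\sup_{\cP(\beta)}R_{A,q}(\hat f_{\mathrm{AD}},f)\lesssim r^{\alpha\bar q}+\epsilon_n^{\bar q}.
\]
\end{theorem}

This is exactly the rate in Theorem~\ref{thm:main}. For finite $q$, the adaptive bound of \citet[Theorem~3]{PY25} has $n/\log n$ in place of $n$. The proof is in Appendix~\ref{app:adapt}.

\section{Proof of main results}\label{sec:lower}

This section proves the lower half of Theorem~\ref{thm:main}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $A\in\mathcal T(r)$,
\[
\inf_{\hat f}\sup_{\cP(\beta)}R_{A,q}(\hat f,f)\gtrsim r^{\alpha\bar q}+\epsilon_n^{\bar q}.
\]
If $q=\infty$, this holds for every attack of magnitude $r$.
\end{theorem}

Throughout the section, $X$ is uniform on $\Omega$ and $\xi\sim N(0,\sigma^2)$ is independent of $X$. The resulting law belongs to $\cP(\beta)$ for every $f\in\cF(\beta)$, and $R_{A,q}(\hat f,f)=\E\|\Delta\|_q^{\bar q}$. We obtain the two terms from different regression functions.

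\subsection{The attack term}

\begin{lemma}\label{lem:attack}
For $A$ as in Theorem~\ref{thm:lower}, there is an $f\in\cF(\beta)$ such that $\|\Delta\|_q\gtrsim r^\alpha$ for every function $\hat f$.
\end{lemma}

\begin{proof}
Assume $r>0$. A point $x'\in A(x)$ also lies in $A(x')$, so
\begin{equation}\label{eq:triangle}
|f(x')-f(x)|\le|\hat f(x')-f(x)|+|\hat f(x')-f(x')|\le\Delta(x)+\Delta(x').
\end{equation}
Given a unit vector $v$ and $0<t\le\sqrt d$, put $h=t/\sqrt d$ if $\beta<1$ and $h=1$ otherwise. Consider the wave
\[
f_1(x)+\mathrm i f_2(x)=ah^\beta\exp\Big(\frac{\mathrm i\,v^\top x}{\sqrt d\,h}\Big),\qquad a=\frac{L}{3\sqrt d}.
\]
Its real and imaginary parts lie in $\cF(\beta)$ by (H3). A shift by $tv$ changes its phase by $\theta=t/(\sqrt d\,h)\le1$. Hence, at every $x$,
\begin{equation}\label{eq:wave}
\sum_{j=1}^2|f_j(x+tv)-f_j(x)|\ge ah^\beta|e^{\mathrm i\theta}-1|\ge\frac{ah^\beta\theta}{2}=\frac a2\Big(\frac t{\sqrt d}\Big)^{\alpha}.
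\end{equation}

For $q=\infty$, choose $x$ and $x'=x+tv\in A(x)$ with $t\ge r/2$. Let $f$ be the $f_j$ with the larger increment in \eqref{eq:wave}. Then \eqref{eq:triangle} gives $2\|\Delta\|_\infty\gtrsim r^\alpha$.

For finite $q$, let $v$ be the SODA direction, reversed if $\underline c>\bar c$, and put $t=(\underline c\vee\bar c)r/(3\sqrt d)\le1/3$. Then $x+tv\in A(x)$ for all $x\in\Omega_0$. Let $f$ be the $f_j$ whose absolute increment has the larger integral over $\Omega_0$. Integrating \eqref{eq:triangle} and \eqref{eq:wave} gives
\[
2\|\Delta\|_q\ge2\|\Delta\|_1\ge\int_{\Omega_0}|f(x+tv)-f(x)|\,dx\gtrsim r^\alpha .\qedhere
\]
\end{proof}

\subsection{The sampling term}

\begin{lemma}\label{lem:signs}
Every estimator satisfies $\sup_{f\in\cF(\beta)}\E\|\hat f-f\|_q^{\bar q}\gtrsim\epsilon_n^{\bar q}$.
\end{lemma}

\begin{proof}
By truncation we may assume $|\hat f|\le L$. Use the $m$-grid with $m=\lceil1/h_n\rceil$, so that $m^{-\beta}\asymp\epsilon_n$. Fix a smooth $\phi:\R^d\to[0,1]$ that equals $1$ on $\Omega_0$ and has compact support in $(0,1)^d$. For a cell $S$ with lower corner $u_S$, and signs $w=(w_S)$, put
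\[
\phi_S(x)=am^{-\beta}\phi(m(x-u_S)),\qquad f_w=\sum_Sw_S\phi_S .
\]
The supports are disjoint, so (H3) gives $f_w\in\cF(\beta)$ for a small constant $a>0$. We also require $2a^2/\sigma^2<d/(2\beta+d)$.

Guess $w_S$ by the sign of the integral of $\hat f$ over $u_S+\Omega_0/m$, where $\operatorname{sign}0=1$. On that set $f_w=w_Sam^{-\beta}$, so a wrong guess forces the average of $|\hat f-f_w|$ there to be at least $am^{-\beta}$. If $W$ is the number of wrong guesses, then
\begin{equation}\label{eq:wrong}
\|\hat f-f_w\|_1\ge am^{-\beta}\frac{W}{(3m)^d},\qquad
\|\hat f-f_w\|_\infty\ge am^{-\beta}1_{\{W\ge1\}} .
\end{equation}

Now draw $w$ uniformly at random and condition on the design. Put $T_S=\sum_iY_i\phi_S(X_i)$ and $\rho_S=(\sum_i\phi_S(X_i)^2)^{1/2}$. The likelihood of $w$ is proportional to $\prod_S\exp(w_ST_S/\sigma^2)$, so the signs are independent under the posterior. The guesses $\operatorname{sign}T_S$ therefore minimize both $\E W$ and $\Prob(W\ge1)$ among all rules.

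Given $w_S$, we have $T_S\sim N(w_S\rho_S^2,\sigma^2\rho_S^2)$, and different cells use different observations. Thus the optimal guesses fail independently, with probabilities $\Phi(-\rho_S/\sigma)$, where $\Phi$ is the standard normal distribution function. This includes the value $1/2$ when $\rho_S=0$. For every design,
\[
\sum_S\rho_S^2\le na^2m^{-2\beta}\le a^2\lambda_nm^d ,
\]
so at least half of the cells have $\rho_S^2\le2a^2\lambda_n$. Since $\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-z^2}/7$ for $z\ge0$, each of these cells has failure probability at least $p=\exp(-2a^2\lambda_n/\sigma^2)/7$. Every rule therefore satisfies
\[
\E W\ge pm^d/2,\qquad\Prob(W\ge1)\ge1-e^{-pm^d/2}.
\]

For finite $q$, the number $p$ is a positive constant. Then \eqref{eq:wrong} and Jensen's inequality give $\E\|\hat f-f_w\|_q^q\ge(\E\|\hat f-f_w\|_1)^q\gtrsim\epsilon_n^q$. For $q=\infty$, we have $pm^d\ge n^{-2a^2/\sigma^2}(n/\log n)^{d/(2\beta+d)}/7\to\infty$, so \eqref{eq:wrong} gives $\E\|\hat f-f_w\|_\infty\gtrsim\epsilon_n$. Finally, the supremum over $f$ is at least the average over $w$.
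\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:attack} to each realization of $\hat f$. It shows that the maximal risk is $\gtrsim r^{\alpha\bar q}$. Since $x\in A(x)$, we have $\Delta\ge|\hat f-f|$, so by Lemma~\ref{lem:signs} the maximal risk is also $\gtrsim\epsilon_n^{\bar q}$. Average the two bounds.
\end{proof}

\section{Discussion}\label{sec:discuss}

The adversary enters the proof through two deterministic inequalities, \eqref{eq:proper} and \eqref{eq:triangle}. Neither involves $n$, and no probabilistic step involves $r$. This is why the phase transition in Theorem~\ref{thm:main} needs no case analysis.

Our estimators optimize over infinite-dimensional classes and use the radius $L$. That suffices to determine the minimax risk. The local polynomial procedures of \citet{PY25} have the advantage of being explicit, and we do not reprove the guarantees for those particular procedures. It would be useful to have an equally explicit estimator that attains the rate of Theorem~\ref{thm:adapt} without knowledge of $L$.

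\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Technical lemma}

\begin{lemma}\label{lem:cells}
For each integer $\ell\ge0$ there is an integer $K=K(\ell,d)\ge1$ with the following property. Let $K$ divide $m$, and let every cell of the $m$-grid contain a design point. Suppose that, on each cube of side $K/m$ in $\Omega$, a continuous function $g$ is within $\eta$ of some polynomial of degree at most $\ell$. Then
\[
\|g\|_q\le2K^d\|H_mg\|_q+3\eta\qquad\text{for all }1\le q\le\infty .
\]
\end{lemma}

\begin{proof}
The polynomials of degree at most $\ell$ form a finite-dimensional space, so they satisfy $\sup_\Omega\|\nabla p\|\le\Lambda\sup_\Omega|p|$ for some $\Lambda=\Lambda(\ell,d)>0$. Take $K=\lceil2\sqrt d\,\Lambda\rceil$.

Group the cells into cubes $Q$ of side $K/m$. Fix one such $Q$, its approximating polynomial $p$, and $M=\sup_Q|p|$. Changing the signs of $g$ and $p$ if necessary, assume that $p$ takes the value $M$ on the closure of a cell $S\subseteq Q$. By scaling, $\|\nabla p\|\le\Lambda Mm/K$ on $Q$. As $S$ has diameter $\sqrt d/m$, it follows that $p\ge M/2$ throughout $S$. Hence $H_mg\ge M/2-\eta$ on $S$. Writing $b_Q$ for the value of $|H_mg|$ on $S$, we get
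\[
\sup_Q|g|\le M+\eta\le2b_Q+3\eta .
\]
The cell $S$ fills a fraction $K^{-d}$ of $Q$. So the step function equal to $b_Q$ on each $Q$ has $L_q$-norm at most $K^d\|H_mg\|_q$, and the lemma follows.
\end{proof}

\subsection{Proof of the upper bound for \texorpdfstring{$1\le q\le\infty$}{all q}}

Recall that $m=K\lceil1/h_n\rceil$, and put
\[
\nu=\tfrac12\mu_{\min}nm^{-d}\asymp nh_n^d=\lambda_n/\epsilon_n^2 .
\]
Let $\mathcal C$ be the event that every cell contains at least $\nu$ design points. Each count is binomial with mean at least $2\nu$, so (P1) gives $\Prob(\mathcal C^c)\le m^de^{-\nu/4}$. Since $\nu\gtrsim n^{2\beta/(2\beta+d)}$ and $m^d\lesssim n$, we have $\Prob(\mathcal C^c)\lesssim\epsilon_n^{\bar q}$.

The true function $f$ competes in \eqref{eq:est}, and $Y-f=\xi$. Therefore
\[
\|H_m(\hat f_{\mathrm C}-f)\|_q\le\|H_m(Y-\hat f_{\mathrm C})\|_q+\|H_m\xi\|_q\le2\|H_m\xi\|_q+\epsilon_n .
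\]
On $\mathcal C$, Lemma~\ref{lem:cells} applies to $g=\hat f_{\mathrm C}-f$, with $\eta\lesssim(K/m)^\beta\le\epsilon_n$ by (H2). Off $\mathcal C$ we use $|\hat f_{\mathrm C}-f|\le2L$. Thus
\begin{equation}\label{eq:error}
\|\hat f_{\mathrm C}-f\|_q\lesssim\|H_m\xi\|_q1_{\mathcal C}+\epsilon_n+1_{\mathcal C^c}.
\end{equation}

Given the design, the $\xi_i$ are independent and $\sigma$-sub-Gaussian. On $\mathcal C$, each of the $m^d$ values of $H_m\xi$ averages at least $\nu$ of them, so each value of $\sqrt\nu\,H_m\xi$ is conditionally $\sigma$-sub-Gaussian. The moment bound in (P2) for finite $q$, and the maximal bound for $q=\infty$, give
\[
\E\big[\|H_m\xi\|_q^{\bar q}1_{\mathcal C}\big]\lesssim(\lambda_n/\nu)^{\bar q/2}\asymp\epsilon_n^{\bar q}.
\]
By \eqref{eq:error}, $\E\|\hat f_{\mathrm C}-f\|_q^{\bar q}\lesssim\epsilon_n^{\bar q}$. Now \eqref{eq:proper} yields $\E\|\Delta\|_q^{\bar q}\lesssim r^{\alpha\bar q}+\epsilon_n^{\bar q}$. This proves Theorem~\ref{thm:upper} and completes the proof of Theorem~\ref{thm:main}.\qed

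\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\subsection{Technical lemma}

\begin{lemma}\label{lem:accept}
The true regression function fails to be acceptable with probability $\lesssim n^{-\bar q}$.
\end{lemma}

\begin{proof}
Condition on the design. For each $m$, the values $\zeta_S$ of $Z_m(Y-f)=Z_m\xi$ are independent and $\sigma$-sub-Gaussian. If $q=\infty$, a union bound over at most $n^{d+1}$ values bounds the failure probability by $2n^{d+1}n^{-\tau^2/(2\sigma^2)}=2/n$.

For finite $q$, put $U_S=|\zeta_S|^q-\E|\zeta_S|^q$ and fix an integer $k\ge1$. The $U_S$ are independent and centered, and their moments of each order are uniformly bounded by (P2). In the expansion of $\E(\sum_SU_S)^{2k}$, only terms with at most $k$ distinct indices survive. This moment is therefore $O(m^{dk})$, and Markov's inequality gives
\[
\Prob(\|Z_m\xi\|_q\ge\tau)\le\Prob\Big(\sum_SU_S\ge m^d\Big)\lesssim m^{-dk}.
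\]
Sum over the at most $n$ values of $m$ in \eqref{eq:accept}, and take $k\ge(q+1)(2\beta_{\max}+d+1)$.
\end{proof}

\subsection{Proof of the upper bound for \texorpdfstring{$1\le q\le\infty$}{all q}}

Take $K$ from Lemma~\ref{lem:cells} for degree $\lfloor\beta_{\max}\rfloor$. With this $K$ and the true $\beta$, define $m$, $\nu$ and $\mathcal C$ as in Appendix~\ref{app:upper}. For large $n$, this $m$ lies in the range in \eqref{eq:accept}, and $\beta>1/\log n$.

We always have $\Delta\le2L$. By Lemma~\ref{lem:accept} and the bound on $\Prob(\mathcal C^c)$, the event that $\mathcal C$ fails or $f$ is unacceptable contributes $\lesssim\epsilon_n^{\bar q}$ to the risk. We work on its complement.

There $\hat f_{\mathrm{AD}}$ is acceptable. Since $f\in\mathcal G_b$ for every grid value $b\le\beta$, we also have $\hat f_{\mathrm{AD}}\in\cF(b')$ for some $b'\in[\beta-1/\log n,\beta_{\max}]$. Such a $b'$ satisfies
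\begin{equation}\label{eq:exponent}
t^{b'}\le e\,t^\beta\quad\text{and}\quad t^{1\wedge b'}\le e\,t^\alpha\qquad\text{for }1/n\le t\le1 .
\end{equation}
Both $f$ and $\hat f_{\mathrm{AD}}$ satisfy \eqref{eq:accept}, and every cell holds at least $\nu$ points. Hence
\[
\|H_m(\hat f_{\mathrm{AD}}-f)\|_q\le\nu^{-1/2}\|Z_m(\hat f_{\mathrm{AD}}-f)\|_q\le2\tau\sqrt{\lambda_n/\nu}\lesssim\epsilon_n .
\]
The constants in (H1) and (H2) do not depend on the smoothness. So (H2) and \eqref{eq:exponent}, with $t=K/m$, allow us to apply Lemma~\ref{lem:cells} with $\eta\lesssim\epsilon_n$. It gives $\|\hat f_{\mathrm{AD}}-f\|_q\lesssim\epsilon_n$.

Finally, we may assume $r\le\sqrt d$. Use \eqref{eq:proper} with smoothness $b'$, and then \eqref{eq:exponent} with $t=(r/\sqrt d)\vee n^{-1}$:
\[
\|\Delta\|_q\lesssim\epsilon_n+r^{1\wedge b'}\lesssim\epsilon_n+r^\alpha+n^{-\alpha}\lesssim\epsilon_n+r^\alpha .
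\]
The last step uses $\alpha\ge\beta/(2\beta+d)$. Raising to the power $\bar q$ and taking expectations proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{Assouad}
Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Grasmair et~al.(2018)]{GLM}
Grasmair, M., Li, H., and Munk, A. (2018). Variational multiscale nonparametric regression: Smooth functions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54:1058--1097.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hou et~al.(2026)]{HPY}
Hou, Y., Peng, J., and Yang, Y. (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.

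\bibitem[Jetter et~al.(1999)]{JSW}
Jetter, K., St\"ockler, J., and Ward, J.~D. (1999). Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68:733--747.

\bibitem[Korostelev(1993)]{Korostelev}
Korostelev, A.~P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38:737--743.

\bibitem[Narcowich et~al.(2005)]{NWW}
Narcowich, F.~J., Ward, J.~D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74:743--763.

\bibitem[Nemirovski(2000)]{Nemirovski}
Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer.

\bibitem[Peng(2026)]{Peng26}
Peng, J. (2026). On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116.

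\bibitem[Peng and Yang(2024)]{PY24}
Peng, J. and Yang, Y. (2024). Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.

\bibitem[Peng and Yang(2025)]{PY25}
Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267.

\bibitem[Ribeiro and Sch\"on(2022)]{RS}
Ribeiro, A.~H. and Sch\"on, T.~B. (2022). Overparameterized linear regression under adversarial attacks. arXiv:2204.06274.

\bibitem[Stone(1982)]{Stone}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.

\bibitem[Szegedy et~al.(2014)]{Szegedy}
Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., and Fergus, R. (2014). Intriguing properties of neural networks. In \emph{International Conference on Learning Representations}.

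\end{thebibliography}

\end{document}
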